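# Long-Run Coverage of Online Differentially Private Conformal Prediction: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The online differentially private conformal predictor of Zhang et al. (2025a) sets its thresholds by betting on noisy coverage feedback, with the wealth kept above a constant floor $c$. Their main theorem asserts exact long-run coverage for all scores in a bounded interval $[0,D]$. We show that this theorem is false as stated: at every privacy level, a constant score stream can drive coverage arbitrarily close to zero. We then prove a corrected theorem in a few lines. The limiting coverage error is at most $D/\liminf_t W_t$, where $W_t$ is the wealth. It is therefore at most $D/c$ for the published algorithm, and it vanishes under the original assumptions if the floor grows. Finally, we identify the sharp noise threshold below which a large constant floor gives exact coverage.

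## 1. Introduction

Online conformal prediction constructs prediction sets for a data stream so that the fraction of covered responses approaches a nominal level $1-\alpha$. Zhang et al. (2025a) proposed a private version, called ODPCP, which adds Gaussian or Laplace noise to the feedback of a coin-betting algorithm. Their Theorem 4.5 states that the nominal level is attained whenever the non-conformity scores are bounded.

The published proof runs for several pages and leaves two difficulties unresolved.

1. **The wealth floor.** The proof asserts that the wealth tends to infinity, and on that basis removes the floor from the analysis.
2. **Unbounded feedback.** The proof applies a wealth bound for coins in $[-1,1]$ to coins with unbounded noise. One such coin can erase all accumulated wealth.

No proof of the statement at its published strength exists, because the statement is false. Our **contributions** are as follows.

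- **A counterexample.** For every floor and every privacy level, there is a constant score stream on which coverage stays near zero forever, with probability near one (Theorem 4.2).
- **A short proof of a corrected theorem.** Looking only at the last missed and the last covered observation, we bound the limiting error by $D/\liminf_t W_t$ (Theorem 4.3). No regret bound, wealth inequality or bound on the iterates is needed. The published conclusion follows at once from the premise $W_t\to\infty$, and a growing floor makes that premise true.
- **Exact coverage for the unmodified algorithm.** Let $\sigma^2$ be the noise variance. Exact coverage holds without noise (Theorem 4.6). It also holds when $\sigma^2+\alpha(1-\alpha)<2$ and $c/D$ is large, and the constant $2$ is sharp (Theorem 4.7).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 extends them to conformal quantile regression. All proofs are in the Appendix.

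## 2. Related Work

The study of long-run coverage on arbitrary streams began with Gibbs & Candès (2021). Angelopoulos et al. (2023, Proposition 2) proved it by a short induction whenever the threshold is a saturating function of the accumulated coverage error. That result is the closest precursor of Theorem 4.3, which adapts their idea to a noisy accumulated error and a random gain. Ramalingam et al. (2025) give related guarantees for follow-the-regularized-leader.

Podkopaev et al. (2024) introduced the non-private betting predictor, based on Krichevsky & Trofimov (1981) and Orabona & Pál (2016), and proved its long-run coverage. The shortest proof of that result known to us is due to Liu et al. (2026), who obtain a finite-time rate from the Orabona–Pál wealth bound. That bound requires bounded coins, so their argument does not apply to ODPCP.

Betting algorithms designed for unbounded noise were developed by Jun & Orabona (2019), and Zhang & Cutkosky (2025) discuss the fragility of betting under corrupted gradients. In conformal prediction, Wang et al. (2026) study corrupted coverage indicators, and Zhang et al. (2025b) obtain local privacy through randomized binary inquiries. Our counterexample makes no claim about those methods. We know of no earlier counterexample to, or correction of, the theorem considered here.

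## 3. Preliminary

Fix $\alpha\in(0,1/2)$. At time $t$, the prediction set $\hat C_t(X_t)$ contains the responses whose score is at most a threshold $q_t$. Let $S_t$ be the score of the true response $Y_t$. We call $t$ a *cover* if $S_t\le q_t$ and a *miss* otherwise. The pinball subgradient and its private version are
$$
g_t=\mathbf 1\{S_t\le q_t\}-(1-\alpha),\qquad \hat g_t=g_t+Z_t .
$$
Write
$$
G_T=\sum_{t\le T}g_t,\qquad N_T=\sum_{t\le T}Z_t,\qquad
\mathrm{Cov}_T=\frac1T\sum_{t\le T}\mathbf 1\{S_t\le q_t\}.
$$
The coverage error is $\Delta_T=\mathrm{Cov}_T-(1-\alpha)=G_T/T$.

Scores may depend on the past, but each noise variable is drawn afresh. Formally, there is a filtration $(\mathcal F_t)$ such that $S_t$ is $\mathcal F_{t-1}$-measurable, while $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. We assume $\mathbb EZ_t=0$ and $\mathbb EZ_t^2\le\sigma^2$, which allows individual privacy budgets to differ.

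Since $g_t$ has sensitivity one, the Laplace mechanism for $\epsilon$-DP has variance $2/\epsilon^2$ (Dwork et al., 2006). The mechanism for $\mu$-Gaussian DP has variance $1/\mu^2$ (Dong et al., 2022).

We use the following standard strong law.

**Lemma 3.1** (Chow, 1965; Lai & Wei, 1982). *Let $(\xi_t)$ be martingale differences with uniformly bounded conditional variances, and let $a_t$ be $\mathcal F_{t-1}$-measurable. Almost surely, $\sum_{t\le T}a_t\xi_t$ converges if $\sum_t a_t^2<\infty$, and is $o(\sum_{t\le T}a_t^2)$ otherwise.*

Theorem 4.3 needs only the special case $N_T/T\to0$.

## 4. Online differentially private conformal prediction

Given floors $c_t\ge0$, start from $W_0=1$ and $\lambda_1=0$, and set
$$
q_t=\lambda_tW_{t-1},\qquad
W_t=\max\{c_t,\;W_{t-1}(1-\lambda_t\hat g_t)\},\qquad
(t+1)\lambda_{t+1}=t\lambda_t-\hat g_t. \tag{1}
$$
ODPCP (Zhang et al., 2025a, Algorithms 1–2) is the case $c_t\equiv c>0$. Summing the last recursion gives
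$$
G_{t-1}=-t\lambda_t-N_{t-1}. \tag{2}
$$

**Claim 4.1** (Zhang et al., 2025a, Theorem 4.5). *If $S_t\in[0,D]$ for all $t$, where $D<\infty$, then ODPCP satisfies*
$$
\lim_{T\to\infty}\Delta_T=0. \tag{3}
$$

**Theorem 4.2** (The claim is false). *Let $c>0$ and $\eta\in(0,1/8]$. Let the $Z_t$ be i.i.d. and centered, with $\mathbb P(Z_1\ge9)>0$. There is $d<\infty$ such that, on every stream with $S_t\ge d$ for all $t$, ODPCP satisfies*
$$
\mathbb P\big(\mathrm{Cov}_T\le\eta\ \text{ for all }T\ge1\big)\ge1-\eta .
$$

Every nondegenerate centered Gaussian or Laplace law qualifies. Take the zero predictor, absolute residual scores and $Y_t\equiv d$. This stream meets the assumption of Claim 4.1 with $D=d$, yet $\mathbb E\,\mathrm{Cov}_T\le2\eta<1-\alpha$ for all $T$. The claim therefore fails whether (3) is read almost surely, in probability or in expectation.

To state what is true, put
$$
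M_T=\max_{t\le T}|N_t|,\qquad
B_T=\max\big(\{0\}\cup\{t\lambda_t:\ t\le T\text{ is a miss}\}\big).
$$

**Theorem 4.3** (Corrected coverage guarantee). *Suppose that $S_t\in[0,D]$ and $W_t>0$ for all $t$. On every sample path,*
$$
-1-M_T-B_T\;\le\;G_T\;\le\;1+M_T. \tag{4}
$$
*Consequently, almost surely,*
$$
-\frac{D}{\liminf_tW_t}\;\le\;\liminf_{T\to\infty}\Delta_T\;\le\;\limsup_{T\to\infty}\Delta_T\;\le\;0,
$$
*with the conventions $D/\infty=0$ and $D/0=\infty$.*

The proof uses nothing about the wealth recursion except positivity. For this reason, neither the floor nor the unbounded noise causes any difficulty.

**Corollary 4.4.** *Suppose that $S_t\in[0,D]$ for all $t$.*

1. *For ODPCP, almost surely every limit point of $\mathrm{Cov}_T$ lies in $[1-\alpha-D/c,\;1-\alpha]$. Moreover, (3) holds almost surely on the event $\{W_t\to\infty\}$.*
2. *If $c_t>0$ and $c_t\to\infty$, then (3) holds almost surely, for every $D$ and every privacy level.*
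3. *If $c_t=c\sqrt{t+1}$ with $c>0$, then $\mathbb E|\Delta_T|\le 1/T+(2\sigma+D/c)/\sqrt T$.*

*Remark 4.5.* A growing floor requires no knowledge of $D$, keeps the algorithm one-pass, and leaves the privacy of the scores unchanged. Indeed, for any deterministic floors the thresholds are functions of the reports $\hat g_t$. Changing one score $S_j$ does not affect the earlier reports, and it shifts $\hat g_j$ by at most one. Everything afterwards is randomized post-processing.

We next ask when exact coverage holds with no change to the algorithm.

**Theorem 4.6** (No noise). *If $Z_t\equiv0$ and $S_t\in[0,D]$, then for any floors $c_t\ge0$,*
$$
|\Delta_T|\le\frac2T+\sqrt{\frac{2\log(1+DT)+\alpha^{-1}\log T}{T}} .
$$

For $c_t\equiv0$ this recovers the theorem of Podkopaev et al. (2024), at the rate in $T$ found by Liu et al. (2026) but with a worse constant. Our proof allows a floor and derives the wealth bound it needs.

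**Theorem 4.7** (Sharp noise threshold). *Run ODPCP with i.i.d. centered Gaussian or Laplace noise of variance $\sigma^2$, and put $v=\sigma^2+\alpha(1-\alpha)$.*

1. *If $v<2$, there is $\kappa<\infty$, depending only on $\alpha$ and the noise law, such that (3) holds almost surely whenever $S_t\in[0,D]$ for all $t$ and $c\ge\kappa D$.*
2. *If $v>2$, then (3) fails almost surely for every $c>0$, every $d>0$ and every stream with $S_t\ge d$ for all $t$.*

Both restrictions in part 1 are needed. Theorem 4.2 shows that the condition on $c/D$ cannot be dropped, and part 2 shows that the constant $2$ cannot be raised.

*Remark 4.8.* Part 2 includes the Laplace mechanism with $\epsilon\le1$ and Gaussian DP with $\mu\le1/\sqrt2$. At these privacy levels, no constant floor guarantees exact coverage.

Since the published proof omits the floor, one might try to read Claim 4.1 as a statement about the recursion without it. That reading is false as well.

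**Proposition 4.9.** *Replace the wealth update in (1) by $W_t=W_{t-1}(1-\lambda_t\hat g_t)$. If the noise is i.i.d. centered Gaussian or Laplace with variance at least $3$, and $S_t\ge d>0$ for all $t$, then (3) fails almost surely.*

## 5. Online differentially private conformal quantile regression

Conformal quantile regression (Romano et al., 2019) uses the score $\max\{\hat q_{\rm lo}(X_t)-Y_t,\;Y_t-\hat q_{\rm hi}(X_t)\}$. This score can be negative, so it falls outside Claim 4.1. The short argument still applies.

**Corollary 5.1.** *Suppose that $|S_t|\le D$ and $W_t>0$ for all $t$. Then, almost surely,*
$$
\limsup_{T\to\infty}|\Delta_T|\le \frac{D}{\liminf_tW_t}.
$$
*In particular, (3) holds almost surely for positive floors $c_t\to\infty$.*

## 6. Conclusion

ODPCP does not have exact long-run coverage on all bounded streams. A short argument shows that its limiting shortfall is at most $D/c$ and that a growing floor removes it. With a large constant floor, exact coverage is governed by the threshold $v=2$. We have not settled the boundary case $v=2$ or the best value of $\kappa$. We also have not analyzed how a growing floor affects the width of the prediction sets.

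# Appendix

## A. Proofs of the counterexample and the corrected theorem

**Proof of Theorem 4.2.** The idea is that large noise values reset the wealth before it can grow enough to cover.

**1. Resets.** If $\mathrm{Cov}_s\le\eta$ and $|N_s|\le\eta s$, then (2) gives
$$
(s+1)\lambda_{s+1}=s(1-\alpha-\mathrm{Cov}_s)-N_s\in[s/4,\,2s],
$$
so $\lambda_{s+1}\in[1/8,2]$. Whenever $\lambda_i\in[1/8,2]$ and $i\ge2$, the recursion (1) gives
$$
Z_i\ge9\ \Rightarrow\ W_i=c,\qquad\qquad |Z_i|\le b\ \Rightarrow\ W_i\le(3+2b)W_{i-1}. \tag{5}
$$

**2. A likely event for the noise.** Call $t$ *blocked* if $t>m$, all of $Z_{t-m},\dots,Z_{t-1}$ lie in $[-b,b]$, and at least one of them is at least $9$. Choose $m$ and then $b$ so that each $t>m$ is blocked with probability greater than $1-\eta$.

Apply the strong law to the noise, and to the blocking indicators in each residue class modulo $m$. It yields an $n\ge1$ such that, with probability at least $1-\eta/2$,
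$$
|N_s|\le\eta s\quad\text{and}\quad\#\{t\le s:\ t\text{ is not blocked}\}\le\eta s\qquad\text{for all }s\ge n. \tag{6}
$$

Since $|g_t|\le1$, the quantity $\max_{t\le n+m}|q_t|$ is bounded by a finite random variable $R$ that depends only on $c$ and the noise. Choose $d>2c(3+2b)^m$ with $\mathbb P(R\ge d)\le\eta/2$. With probability at least $1-\eta$, (6) holds and there is no cover up to time $n+m$. We work on this event.

**3. No blocked time is a cover.** Suppose otherwise, and let $t$ be the first blocked cover. Then $t>n+m$. All earlier covers are unblocked, so (6) gives $\mathrm{Cov}_s\le\eta$ for $n\le s<t$. By step 1, $\lambda_i\in[1/8,2]$ for $t-m\le i\le t$.

By (5), the wealth equals $c$ at some time in $[t-m,t-1]$, and it then grows by a factor of at most $3+2b$ per step. Hence $q_t\le2c(3+2b)^m<d\le S_t$, a contradiction.

Thus $\mathrm{Cov}_T\le\eta$ for $T\ge n$ by (6), and $\mathrm{Cov}_T=0$ for $T<n$. $\square$

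**Proof of Theorem 4.3.** The sum $G_t$ rises at covers and falls at misses, by less than one at each step. Let $s$ be the last miss and $r$ the last cover up to time $T$. Since $q_r\ge S_r\ge0$, we have $\lambda_r\ge0$. By (2),
$$
\begin{aligned}
G_T&\ge G_{s-1}-1=-s\lambda_s-N_{s-1}-1\ge-B_T-M_T-1,\\
G_T&\le G_{r-1}+1=-r\lambda_r-N_{r-1}+1\le M_T+1 .
\end{aligned}
$$
If there is no miss then $G_T\ge0$, and if there is no cover then $G_T\le0$. This proves (4).

At a miss, $\lambda_tW_{t-1}<S_t\le D$, so $\limsup_T B_T/T\le D/\liminf_tW_t$. The strong law gives $M_T/T\to0$ almost surely. Dividing (4) by $T$ completes the proof. $\square$

**Proof of Corollary 4.4.** Parts 1 and 2 follow from Theorem 4.3 and $W_t\ge c_t$. In part 3, $W_{t-1}\ge c\sqrt t$ for $t\ge2$ and $\lambda_1=0$, so $B_T\le D\sqrt T/c$. Doob's $L^2$ inequality gives $\mathbb EM_T\le2\sigma\sqrt T$. Substitute both bounds into (4). $\square$

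**Proof of Corollary 5.1.** In the proof of Theorem 4.3, replace $\lambda_r\ge0$ by $\lambda_r\ge-D/W_{r-1}$. The upper bound then takes the same form as the lower bound. $\square$

## B. Proofs of the remaining results

Write $x_t=\lambda_t\hat g_t$. The letter $K$ denotes constants that depend at most on the noise law and may change from line to line. We use three elementary facts.

First, (2) and the strong law give $\lambda_{T+1}+\Delta_T\to0$ almost surely. Hence $(\lambda_t)$ is almost surely bounded, and (3) is almost surely equivalent to $\lambda_t\to0$.

Second, since $g_t\in\{\alpha-1,\alpha\}$,
$$
g_t^2=\alpha(1-\alpha)-(1-2\alpha)g_t. \tag{7}
$$

Third, $\lambda_{t+1}-\lambda_t=-(\lambda_t+\hat g_t)/(t+1)$. So if $h$ is differentiable and convex between $\lambda_t$ and $\lambda_{t+1}$, then
$$
(t+1)h(\lambda_{t+1})-th(\lambda_t)=h(\lambda_t)-(\lambda_t+\hat g_t)h'(\lambda_t)+R_t,\qquad R_t\ge0. \tag{8}
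$$
If $h$ is twice differentiable, then $R_t=h''(\zeta)(\lambda_t+\hat g_t)^2/(2t+2)$ at an intermediate point $\zeta$. Taking $h(\lambda)=\lambda^2$ and summing gives
$$
(T+1)\lambda_{T+1}^2=\sum_{t\le T}\Big(-2x_t-\lambda_t^2+\frac{(\lambda_t+\hat g_t)^2}{t+1}\Big). \tag{9}
$$

**Proof of Theorem 4.6.** Both $\lambda_t$ and $-g_t$ lie in $[-\alpha,1-\alpha]$. Hence $|\lambda_t+g_t|\le1$ and the wealth stays positive. We use the entropy potential familiar from coin betting (Orabona & Pál, 2016),
$$
h(\lambda)=\tfrac{1+\lambda}2\log(1+\lambda)+\tfrac{1-\lambda}2\log(1-\lambda).
$$
On $[-\alpha,1-\alpha]$ we have $1\le h''(\lambda)=(1-\lambda^2)^{-1}\le1/\alpha$, and so $h(\lambda)\ge\lambda^2/2$. By concavity of the logarithm,
$$
h(\lambda_t)-(\lambda_t+g_t)h'(\lambda_t)
=\tfrac{1-g_t}2\log(1+\lambda_t)+\tfrac{1+g_t}2\log(1-\lambda_t)
\le\log(1-\lambda_tg_t)\le\log\frac{W_t}{W_{t-1}} .
$$
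Summing (8) therefore gives $t\lambda_t^2\le2\log W_{t-1}+\alpha^{-1}\log t$.

At a miss with $t\lambda_t\ge1$, we have $W_{t-1}<D/\lambda_t\le Dt$. It follows that
$$
B_T\le1+\sqrt{2T\log(1+DT)+\alpha^{-1}T\log T}.
$$
Now apply (4) with $M_T=0$. $\square$

**Proof of Theorem 4.7, part 1.** Put $L=\limsup_t|\lambda_t|$ and $\rho=\alpha(1-\alpha)+(\sigma^2-1)^+$. The assumption $v<2$ gives $\rho<1$. We show that, for $D\le c$ and any constant $\ell\in(0,1]$,
$$
L\le\ell\ \text{ a.s.}\quad\Longrightarrow\quad L^2\le\rho\ell^2+K\ell^3\ \text{ a.s.} \tag{10}
$$

This suffices. Let $\ell_0=\min\{1,(1-\rho)/(2K)\}$ and $\kappa=1/\ell_0$. If $c\ge\kappa D$, then Corollary 4.4 gives $L\le\ell_0$. Each use of (10) shrinks the bound by the factor $\sqrt{(1+\rho)/2}<1$, so $L=0$.

**1. A bounded potential.** Let $p=\ell^3$ and $U_t=(c/W_t)^p$, which lies in $(0,1]$ for $t\ge1$. For $t\ge2$,
$$
\frac{U_t-U_{t-1}}p\le U_{t-1}x_t+\frac{1+p}2x_t^2+64\Big(|x_t|^3+\frac{x_t^6}p\Big). \tag{11}
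$$
If $|x_t|\le1/2$, this is Taylor's theorem applied to $U_t\le U_{t-1}(1-x_t)^{-p}$. Otherwise the left side is at most $1/p$ and the right side is at least $1/p$.

Checking covers and misses separately gives $-\lambda_tg_t\le D/W_{t-1}$. Also,
$$
0\le1-U_{t-1}\le p\log(W_{t-1}/c)\le pW_{t-1}/c .
$$
Since $D\le c$, these two bounds imply
$$
U_{t-1}x_t\le x_t+p-(1-U_{t-1})\lambda_tZ_t .
$$

**2. Averaging.** Insert this bound into (11) and average over $2\le t\le T$. The left side telescopes to $o(1)$, and the term in $Z_t$ is $o(1)$ by Lemma 3.1. By the strong law,
$$
\limsup_T\frac1T\sum_{t\le T}|x_t|^k\le\ell^k\,\mathbb E(1+|Z_1|)^k\qquad(k=2,3,6).
$$
Therefore $T^{-1}\sum_{t\le T}(-2x_t-x_t^2)\le K\ell^3+o(1)$.

The last term in each summand of (9) tends to zero, because $Z_t^2/t\to0$ almost surely. Hence
$$
\lambda_{T+1}^2\le\frac1T\sum_{t\le T}\lambda_t^2(\hat g_t^2-1)+K\ell^3+o(1).
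$$
By Lemma 3.1, replacing $\hat g_t^2$ with $g_t^2+\sigma^2$ changes the average by $o(1)$. The resulting average is at most
$$
\frac{\ell^2}T\sum_{t\le T}\big(g_t^2+(\sigma^2-1)^+\big)+o(1)
=\ell^2\big(\rho-(1-2\alpha)\Delta_T\big)+o(1),
$$
where the equality uses (7). Since $\limsup_T|\Delta_T|=L\le\ell$, this proves (10). $\square$

**Proof of Theorem 4.7, part 2.** Put $y_t=\lambda_t^+$ and $A_T=\sum_{t\le T}y_t^2$.

**1. Negative bets are negligible.** Choose $\theta>0$ so small that $\gamma=\mathbb Ee^{\theta(Z_1-1+\alpha)}<1$. Let $V_t=e^{-\theta t\lambda_t}$, so that $V_{t+1}=V_te^{\theta\hat g_t}$. If $\lambda_t<0$ then $t$ is a miss, and otherwise $V_t\le1$. Hence $\mathbb EV_{t+1}\le\gamma\,\mathbb EV_t+e^\theta$, and $\mathbb EV_t$ is bounded. Since $(\theta t\lambda_t^-)^2\le2V_t$, we get $\sum_t(\lambda_t^-)^2<\infty$ almost surely.

**2. A potential that the floor cannot increase.** Let $f(w)=\log(w/c)+c^2/(2w^2)$. On $(0,\infty)$ this function is positive and is minimized at $c$. It satisfies $0\le wf'(w)\le1$ for $w\ge c$. For $t\ge2$, put $u_t=(c/W_{t-1})^2\le1$. Then
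$$
f(W_t)-f(W_{t-1})\le-(1-u_t)x_t-\frac{1-3u_t}2x_t^2+K|\lambda_t|^3(1+|Z_t|)^3. \tag{12}
$$
If $|x_t|\le1/2$, this is Taylor's theorem applied to $f(W_t)\le f(W_{t-1}(1-x_t))$. Otherwise the left side is at most $\log(1+|x_t|)$, and the cubic term dominates.

The conditional mean of the right side of (12), given $\mathcal F_{t-1}$, is
$$
m_t=-\lambda_tg_t-\tfrac12\lambda_t^2(g_t^2+\sigma^2)
+u_t\lambda_t\Big[g_t+\tfrac32\lambda_t(g_t^2+\sigma^2)\Big]+O(|\lambda_t|^3).
$$

**3. The drift near zero.** From now on we work on the event $\{\lambda_t\to0\}$, outside a null set, and derive a contradiction. For large $t$ there are three cases.

- If $\lambda_t<0$, then $t$ is a miss and $-(1-u_t)\lambda_tg_t\le0$. Thus $m_t\le K\lambda_t^2$.
- If $\lambda_t\ge0$ and $t$ is a miss, the square bracket is negative.
- If $t$ is a cover, then $\lambda_tW_{t-1}\ge d$. Thus $u_t\le(c\lambda_t/d)^2$, and the term containing $u_t$ is $O(\lambda_t^3)$.

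Let $h(\lambda)=\frac12(\lambda^+)^2-\frac{1-2\alpha}6(\lambda^+)^3$, which is convex on $(-\infty,1]$. By (7), all three cases give
$$
m_t\le-h'(\lambda_t)g_t-\big(v/2-o(1)\big)y_t^2+K(\lambda_t^-)^2 .
$$
Since $\lambda h'(\lambda)-h(\lambda)\le(\lambda^+)^2/2$, (8) gives, for large $t$,
$$
-h'(\lambda_t)\hat g_t\le(t+1)h(\lambda_{t+1})-th(\lambda_t)+y_t^2/2 .
$$

Now sum (12). The fluctuations about $m_t$, and the terms $h'(\lambda_t)Z_t$, are combinations of the centered versions of $Z_t$, $Z_t^2$ and $(1+|Z_t|)^3$. Their coefficients are predictable and $O(|\lambda_t|)$. By Lemma 3.1 and step 1, they contribute $O(1)+o(A_T)$. Using $h(\lambda)\le(\lambda^+)^2/2$, we obtain
$$
2f(W_T)\le(T+1)y_{T+1}^2-(v-1)A_T+o(A_T)+O(1).
$$
Fix $\beta\in(1,v-1)$. There is then a finite random $C$ such that, for all $T$,
$$
(T+1)y_{T+1}^2\ge\beta A_T+2f(W_T)-C. \tag{13}
$$

**4. The contradiction.** Along covers, $W_{t-1}\ge d/\lambda_t\to\infty$. So (13) gives $y_t^2\ge1/t$ at all late covers. Covers have density $1-\alpha$, and hence $A_T\to\infty$.

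Since $\beta>1$, (13) now gives $y_{T+1}^2\ge A_T/T>0$ for all large $T$. The averages $A_T/T$ are therefore eventually positive and nondecreasing. This contradicts $y_t\to0$. $\square$

**Proof of Proposition 4.9.** Work on the event $\{\lambda_t\to0\}$, outside a null set, and put $Q_T=\sum_{t\le T}\lambda_t^2$. For all real $x$ we have $\log|1-x|\le-x-x^2/2+K|x|^3$. Also $\mathbb E[x_t^2\mid\mathcal F_{t-1}]\ge(3+\alpha^2)\lambda_t^2$. Combining these facts with (9) and Lemma 3.1 gives
$$
2\log|W_T|\le(T+1)\lambda_{T+1}^2-2Q_T+O(1).
$$

Along covers, $\lambda_t\ne0$ and $|W_{t-1}|\ge d/|\lambda_t|\to\infty$. So at every late cover $t\lambda_t^2\ge2Q_{t-1}$, that is, $Q_t\ge(1+2/t)Q_{t-1}>0$.

Covers have density $1-\alpha$, so partial summation gives $Q_T\ge T^{2(1-\alpha)-o(1)}$. Since $\alpha<1/2$, this contradicts $Q_T=o(T)$. $\square$
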